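# When Do Equity Constraints Help Everyone? A Sharp Vulnerability Threshold for Social Distancing Games with Moderate Outbreaks

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the SIR social distancing game of Kordonis, Lagos and Papavassilopoulos, in which vulnerable and non-vulnerable players share a bound on the variance of their costs. We ask when such a bound is guaranteed to help. We assume a common removal rate, proportionate mixing, and that at most half of the players are vulnerable. We also assume a unique Nash equilibrium, in which some but not all non-vulnerable players distance and no infection probability exceeds $1/4$.

The answer depends only on the ratio $G_2/G_1$ of the infection costs and the ratio $u_M/u_m$ of the extreme activity levels. If $G_2/G_1\ge u_M/u_m$, then every Generalized Nash Equilibrium (GNE), for every bound below the Nash variance, lowers the cumulative force of infection and the expected costs of both types. If $G_2/G_1<u_M/u_m$, there are games with arbitrarily small Nash outbreaks in which every positive bound below the Nash variance admits a GNE with a macroscopic epidemic and a higher cost for every player.

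## 1 Introduction

An epidemic imposes very different risks on different people, and each person's risk depends on how everyone else behaves. Game theory is therefore a standard tool for describing voluntary distancing [2–5]. Several models include concern for others in the form of altruism [6,7]. People also dislike unequal outcomes [8], and this motive works differently. Inequality can be reduced by helping the worse off, but also by harming the better off. The second route is known as levelling down [9].

Kordonis, Lagos and Papavassilopoulos [1] modeled inequality aversion as a shared bound on the variance of the costs, and defined a GNE for the resulting non-atomic game. They computed the pure GNE of one example and found a smaller epidemic and lower costs for both types. On this basis they concluded that the vulnerable players always gain, and that the others sometimes do. To our knowledge, neither statement has been examined analytically. The theory of shared constraints gives existence under joint or playerwise convexity [10,11] and fair selection among the equilibria of convex games [12]. The variance constraint is not convex, and these results do not compare constrained with unconstrained equilibria.

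In this work we determine when levelling down is excluded. A non-vulnerable player can narrow the cost gap by taking more risk than she wants to, and in doing so she infects others. Consider games with a common removal rate, proportionate mixing, a vulnerable share of at most one half, and a unique, mixed and moderate Nash equilibrium (Assumptions 1 and 2). For these games the condition is
$$G_2u_m\ \ge\ G_1u_M .$$
It says that a fully distancing vulnerable person has at least as much at stake as a fully active non-vulnerable one.

When the condition holds, every GNE of a binding constraint, pure or mixed, improves the expected costs of both types (Theorem 1). When it fails by any margin, there are parameters for which the constraint sustains a large epidemic that selfish players would have avoided (Theorem 2). Hence the vulnerable players do not always gain. We also prove existence for bounds close to the Nash variance and, under two further conditions, down to the variance of full distancing.

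Section 2 presents the model and Section 3 its Nash equilibria. Section 4 contains the main results, and Section 5 applies them to the example of [1]. The longer proofs are in the Appendix.

## 2 Mathematical Model

There is a continuum of players. A fraction $n_1\in(0,1)$ is non-vulnerable (type 1), and a fraction $n_2=1-n_1$ is vulnerable (type 2). Their infection costs are $0<G_1<G_2$. Each player chooses an activity level in $[u_m,u_M]$, where $0<u_m<u_M$, and keeps it during $[0,T]$.

**Assumption 1.** Both types have the same removal rate $\alpha>0$. Mixing is proportionate: the social benefit of action $u$ is $su\bar u$, where $s>0$ and $\bar u$ is the mean action of the population.

This assumption is in force throughout. In the notation of [1] it reads $\alpha_1=\alpha_2$ and $s_{jl}=sn_l$. We rescale actions and costs so that
$$u\in[1,K],\qquad K=u_M/u_m,\qquad G_1=1,\qquad G_2=\gamma>1 .$$

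A *profile* $\mu=(\mu_1,\mu_2)$ is a pair of probability measures on $[1,K]$, the mixed strategies of the two types. We write $\delta_u$ for a Dirac measure, $E_j$ for expectation under $\mu_j$, and $E=n_1E_1+n_2E_2$. Variances and covariances are indexed in the same way. Put $k=E_1u$ and $\sigma=s\bar u$.

Each player is initially infected with probability $I_0\in(0,1)$. A susceptible player with action $u$ is infected at rate $ruI^f$, where $I^f=E[uI_u]$ and $I_u$ is the probability of being currently infected. Let
$$q=1-I_0,\qquad P(y)=1-qe^{-y},\qquad x(t)=r\int_0^tI^f .$$
Then $P(ux(t))$ is the probability of having been infected by time $t$, and $I_u=P(ux)-\alpha\int_0^tI_u$. Multiplying by $u$ and averaging gives the classical reduction [13] to one equation:
$$\dot x=rg(x)-\alpha x,\quad x(0)=0,\qquad g(x)=E\varphi_x,\quad \varphi_x(u)=uP(ux).\tag{1}$$

The cumulative force of infection is $F=x(T)\le rK/\alpha$. By comparison, it increases when actions increase. The cost of action $u$ for type $j$ is
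$$J_j(u)=G_jP(uF)-\sigma u,$$
which is strictly concave in $u$. The expected cost of a player of type $j$ is $\bar J_j=E_jJ_j$. Put $\bar J=EJ$ and $D=\bar J_2-\bar J_1$. The variance of the costs satisfies
$$V=E(J-\bar J)^2\ \ge\ n_1n_2D^2,\tag{2}$$
with equality when the cost is constant within each type.

We will also use
$$b(u)=J_1(u)-J_1(1),\qquad \bar b=E_1b,\qquad D_0=(\gamma-1)P(F),\qquad a=qFe^{-F}.$$
Note that $D_0=J_2(1)-J_1(1)$ and $a\le P(F)$. By concavity,
$$b(u)\le(a-\sigma)(u-1),\qquad\text{and so } b<D_0\text{ when }\gamma\ge K.\tag{3}$$

**Lemma 1.** *If a mass $\varepsilon$ of type $j$ switches from $\mu_j$ to $\nu$, then $dF/d\varepsilon|_{\varepsilon=0}=\int h\,d(\nu-\mu_j)$, where*
$$h(u)=\int_0^Tw(t)\varphi_{x(t)}(u)\,dt,\qquad w(t)=r\exp\int_t^T\big(rg'(x(\tau))-\alpha\big)d\tau .$$
*The function $h(u)/u$ is positive and increasing, and $Eh\ge F$. If $KF\le2$, then $h$ is convex.*

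*Proof:* The formula solves the linearization of (1). We have $\varphi_x(u)/u=P(ux)$ and $\varphi_x''(u)=qx(2-ux)e^{-ux}$, which give the monotonicity and the convexity. Finally, $w(t)\ge re^{-\alpha(T-t)}$, and (1) gives $F=\int_0^Tre^{-\alpha(T-t)}g(x(t))\,dt$. ∎

We call a profile *moderate* if $KF\le0.35$ and $P(KF)\le0.3$. For such profiles we need a finer estimate, which accounts for secondary infections.

**Lemma 2.** *Let $\mu$ be moderate with $\mu_2=\delta_1$, and let $1\le v<k$. Then*
$$\frac{E_1h-h(v)}{k-v}\ \ge\ \frac{F(1+MF)}{\bar u},\qquad\text{where } M=\frac{E_1u^2-v^2}{k-v}.$$

*Proof:* See Appendix A. ∎

## 3 Nash Equilibrium

By concavity, best responses use only the actions $1$ and $K$. With $\Delta(x)=P(Kx)-P(x)$,
$$J_j(K)-J_j(1)=G_j\Delta(F)-\sigma(K-1).$$
The function $\Delta$ increases up to $\ln K/(K-1)\ge1/K$ and then decreases.

For $p\in[0,1]$, let $\mu^p=((1-p)\delta_1+p\delta_K,\ \delta_1)$. Denote its aggregates by $F_p$ and $\sigma_p$, and put
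$$\eta(p)=\Delta(F_p)-\sigma_p(K-1).$$
As in [1, Corollary 1], a Nash equilibrium in which some non-vulnerable players choose $1$ has the form $\mu^p$, because $\gamma>1$. For $0<p<1$, the profile $\mu^p$ is an equilibrium exactly when $\eta(p)=0$. Full distancing, $\mu^0$, is an equilibrium exactly when $\eta(0)\ge0$.

**Lemma 3.** *If $0<p<1$, $\eta(p)=0$ and $\mu^p$ is moderate, then $\eta'(p)>0$.*

*Proof:* Write $F=F_p$ and $y=(K+1)F/2<1/2$. Lemmas 1 and 2, with $v=1$ and $M=K+1$, give
$$dF_p/dp\ge n_1(K-1)F(1+2y)/\bar u .$$
From $\Delta(F)=qF\int_1^Ke^{-uF}du$ we get $F\Delta'(F)\ge(1-y)\Delta(F)$. Also $d\sigma_p/dp=sn_1(K-1)$ and $s(K-1)=\Delta(F)/\bar u$. Hence
$$\eta'(p)\ge\frac{n_1(K-1)\Delta(F)}{\bar u}\big[(1-y)(1+2y)-1\big]>0.\qquad∎$$

**Assumption 2.** The Nash equilibrium $\mu^*$ is unique and equals $\mu^{p^*}$ with $0<p^*<1$. Moreover, $P(KF^*)\le1/4$.

Stars denote values at $\mu^*$. With $\Psi(x)=KP(x)-P(Kx)$, we have
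$$J_1^*=\frac{\Psi(F^*)}{K-1},\qquad D^*=(\gamma-1)P(F^*),\qquad V^*=n_1n_2(D^*)^2 .$$
Note that $\Psi'=K\Delta>0$ on $(0,\infty)$. The next lemma identifies the two ways in which a profile can be more equal than $\mu^*$.

**Lemma 4.** *Let Assumption 2 hold and let $\gamma\ge K$. Every profile with $V<V^*$ is moderate and satisfies one of the following:*

*(i) $\bar b>\max\{0,b(K)\}$;*

*(ii) $\bar b\le0$, $F<F^*$ and $\bar J_1<J_1^*$.*

*Proof:* See Appendix B. ∎

In case (i), the non-vulnerable players do worse than they would with either extreme action. This is the levelling down that we have to exclude.

## 4 The Variance Constrained Game

Let $X(u)=que^{-uF}$, so that $\partial J_j/\partial F=G_jX$. By Lemma 1 and the chain rule, a switch of type $j$ from $\mu_j$ to $\nu$ changes $V$ at the rate $\int\psi_j\,d(\nu-\mu_j)$, where
$$\psi_j(u)=(J_j(u)-\bar J)^2+Ah(u)+Bu,\qquad A=2\,\mathrm{Cov}(J,GX),\qquad B=-2s\,\mathrm{Cov}(J,u).$$
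When $\mu_2=\delta_1$, these coefficients become
$$\begin{aligned}A&=2n_1\big[\mathrm{Cov}_1(b,X)+n_2D\,(\gamma X(1)-E_1X)\big],\\ B&=2sn_1\big[n_2D\,(k-1)-\mathrm{Cov}_1(b,u)\big].\end{aligned}\tag{4}$$

**Definition 1** ([1]). A profile is a GNE for the bound $C$ if either $V<C$ and it is a Nash equilibrium, or $V=C$ and, for $j=1,2$ and every probability measure $\nu$,
$$\int J_j\,d(\nu-\mu_j)<0\ \Longrightarrow\ \int\psi_j\,d(\nu-\mu_j)>0.\tag{5}$$

We use the usual multiplier rule in the following form. For $m\le\bar J$, put
$$L_{j,m}(u)=(J_j(u)-m)^2+Ah(u)+Bu=\psi_j(u)+2(\bar J-m)J_j(u)+\text{const}.$$

**Lemma 5.** *If (5) holds for type $j$, then $\mu_j$ is a best response or is supported on the minimizers of $L_{j,m}$ for some $m\le\bar J$. The converse holds provided that, in the second case, $m<\bar J$ or the minimizer is unique.*

*Proof:* The pairs of integrals in (5) form a convex set that contains the origin and misses the open negative quadrant. By separation, $\mu_j$ is supported on the minimizers of $\lambda_0J_j+\lambda_1\psi_j$ for some $\lambda_0,\lambda_1\ge0$, not both zero. If $\lambda_1=0$, it is a best response. Otherwise take $m=\bar J-\lambda_0/(2\lambda_1)$. The converse follows from the second expression for $L_{j,m}$. ∎

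**Proposition 1.** *If $n_1\ge1/2$ and $\gamma\ge K$, then no moderate GNE satisfies $\bar b>\max\{0,b(K)\}$.*

*Proof:* See Appendix C. ∎

The idea is that, by concavity, the non-vulnerable players can reach their current expected cost with a single action no larger than their mean action. A small group that moves just below this action gains and reduces the variance.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n_1\ge1/2$ and $\gamma\ge K$. For every $C\in[0,V^*)$, every GNE satisfies*
$$F<F^*,\qquad \bar J_1<J_1^*,\qquad \bar J_2<J_2^*-\frac{\sqrt{V^*}-\sqrt C}{\sqrt{n_1n_2}} .$$

*Proof:* By Lemma 4 and Proposition 1, the GNE satisfies (ii). This gives the first two inequalities. By (2), $\bar J_2\le\bar J_1+\sqrt{C/(n_1n_2)}$, while $J_2^*=J_1^*+\sqrt{V^*/(n_1n_2)}$. This gives the third. ∎

**Remark 1.** The costs are compared before the players randomize. The inequality $F<F^*$ means that every fixed action becomes safer. We make no claim about the total number of infections, which also depends on the actions chosen.

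**Proposition 2.** *Assume the hypotheses of Theorem 1.*

*(a) There is $\varepsilon>0$ such that a GNE exists for every $C\in(V^*-\varepsilon,V^*)$.*

*(b) Suppose also that $n_2(\gamma-1)\ge K-1$, and that $u=1$ is a best response of type 2 to every profile. Then a GNE exists for every $C\in(V(\mu^0),V^*)$. Every such GNE satisfies $P(F)\le P(F^*)\sqrt{C/V^*}$.*

*Proof:* See Appendix D. ∎

Below the threshold, the constraint can enlarge the epidemic by an unbounded factor.

**Theorem 2.** *Fix $1<\gamma<K$, $n_1\in(0,1)$ and $\alpha>0$. There are $r,c,c'>0$ such that the following holds for all sufficiently small $s>0$, with $I_0=s^2$ and all $T\ge T_0(s)$.*

*(a) Assumption 2 holds. At the Nash equilibrium, the infection probability and the cost of every player are at most $c's$.*

*(b) For every $C\in(0,V^*)$, there is a pure GNE at which the infection probability and the cost of every player are at least $c$.*

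*Proof:* See Appendix E. ∎

**Corollary 1.** *Fix $n_1\in[1/2,1)$ and $K,\gamma>1$. Consider all games with these values that satisfy Assumptions 1 and 2, and all their GNE for bounds $C<V^*$. The following are equivalent:*

1. *$\gamma\ge K$, that is, $G_2u_m\ge G_1u_M$.*
2. *All these GNE have $F<F^*$.*
3. *All these GNE lower the expected cost of the vulnerable players.*
4. *All these GNE lower the expected costs of both types.*

If everyone already distances at the Nash equilibrium, a different threshold appears.

**Proposition 3.** *Fix $n_1\in(0,1)$ and $K,\gamma>1$.*

*(a) If $\gamma\ge K+1/n_1$ and $\mu^0$ is the unique Nash equilibrium, then no profile has $V<V(\mu^0)$.*

*(b) If $\gamma<K+1/n_1$, there is a game with unique Nash equilibrium $\mu^0$ in which some bound $C<V(\mu^0)$ admits a GNE. In this game, every profile with $V<V(\mu^0)$ raises the cost of every player.*

*Proof:* See Appendix F. ∎

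## 5 An Example

After rescaling, Example 3 of [1] has
$$K=1.6,\quad \gamma=10,\quad n_1=0.8,\quad r=s=5/64,\quad \alpha=1/8,\quad I_0=0.01,\quad T=100.$$
Our hypotheses can be checked without simulation.

Every profile has $F\le1$ and $\sigma(K-1)\le0.075$. Since $\Delta>0.075$ on $[0.16,1]$, the action $K$ can be a best response only when $F<0.16$. In that case $P(KF)<0.24$.

For full distancing, the bounds $0.01+0.98x\le P(x)\le0.01+x$ on $[0,0.017]$ give $0.015<F_0<0.017$. Hence $\eta(0)<0$. If all non-vulnerable players choose $K$, then $\dot x\ge\alpha(0.009+0.2x)$ as long as $x\le0.16$. This forces $F>0.16$, so no such profile is an equilibrium, and $\eta(1)>0$. By Lemma 3, $\eta$ has exactly one zero, and Assumption 2 holds.

Finally, $n_2(\gamma-1)=1.8>K-1$, and $\gamma\Delta>0.075$ on $[0.015,1]$. Thus Proposition 2(b) applies. A GNE exists for every $C\in(V(\mu^0),V^*)$, and every such GNE benefits both types. This includes any mixed GNE, which the computation in [1] did not search for.

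## 6 Conclusion

Under Assumptions 1 and 2, and with at most half of the players vulnerable, binding equity constraints are guaranteed to benefit both types exactly when $G_2u_m\ge G_1u_M$. When this condition fails, the players may reach equality by sustaining an epidemic that harms all of them.

We do not know whether the constants $1/4$ and $1/2$ in Theorem 1 can be relaxed. Other open cases are unequal removal rates, homophily, and Nash equilibria in which no non-vulnerable player distances.

## Appendix A: Proof of Lemma 2

Let $S(x)=(E_1\varphi_x-\varphi_x(v))/(k-v)$. The left side of the claim is $\xi(T)$, where
$$\dot\xi=(rg'(x)-\alpha)\xi+rS(x),\qquad \xi(0)=0.$$
For $z=x(1+Mx)/\bar u$, equation (1) gives
$$\bar u\,[\dot z-(rg'-\alpha)z]=r\big[(g-xg')+Mx(2g-xg')\big]-\alpha Mx^2 .$$
Thus $z(T)\le\xi(T)$ follows if we show that, for $0\le x\le F$,
$$\frac{g-xg'}{\bar u}+Mx\,\frac{2g-xg'}{\bar u}\le S(x).\tag{6}$$
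Write $Y=Kx\le0.35$ and $\hat P=P(Y)\le0.3$.

The function $\chi(y)=P(y)-yP'(y)$ has $\chi(0)=I_0$ and $0\le\chi'(y)\le y$. Moreover, $g-xg'=E[u\chi(ux)]$. Since $\mu_2=\delta_1$ and $E_1u^2\ge kv$, we have $Eu^2/\bar u\le E_1u^2/k\le M$. Therefore
$$\frac{g-xg'}{\bar u}\le I_0+\frac{x^2Eu^3}{2\bar u}\le I_0+\frac{MxY}2,$$
$$\frac{2g-xg'}{\bar u}\le\hat P+\chi(Y)=2\hat P-Y(1-\hat P).$$

Next let $\theta=(1-Y/2)(1-\hat P)$ and $\omega(u)=\varphi_x(u)-I_0u-\theta xu^2$. Then $\omega'(0)=0$ and $\omega''\ge0$ on $[0,K]$. Hence $E_1\omega\ge\omega(k)\ge\omega(v)$, that is,
$$S(x)\ge I_0+Mx\theta .$$
So (6) holds if $Y/2+2\hat P-Y(1-\hat P)\le\theta$. This is equivalent to $\hat P(3+Y/2)\le1$, which is true. ∎

## Appendix B: Proof of Lemma 4

Assumption 2 gives $KF^*\le\ln(4/3)<0.288$. Since $P$ is concave and positive, every profile with $F\le1.2F^*$ is moderate.

*Step 1: if $F\ge F^*$, then $D\ge D_0-\bar b$.* Let $F_{\max}$ correspond to $(\delta_K,\delta_K)$. This profile is not a Nash equilibrium, so $\gamma\Delta(F_{\max})>sK(K-1)$. Also,
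$$\gamma\Delta(F^*)\ge\gamma\sigma^*(K-1)\ge sK(K-1).$$
By unimodality, $\gamma\Delta(F)\ge sK(K-1)\ge\sigma(K-1)$. Thus $\bar J_2\ge J_2(1)$, which proves the claim. This step uses only uniqueness, $\gamma\ge K$ and $\eta(p^*)\ge0$.

*Step 2: if $p\le p^*$ and $\sigma\le\sigma_p$, then $F\le F_p$, strictly if $\sigma<\sigma_p$.* For $x\le F_p$, the function $\varphi_x$ is convex and strictly increasing on $[1,K]$. Bounding it by its chord gives $g_\mu(x)\le g_{\mu^p}(x)$, strictly if $\sigma<\sigma_p$. The claim follows by comparison in (1).

*Step 3: the case $F<F^*$.* We claim that $\sigma(K-1)>\Delta(F)$. If $\sigma\ge\sigma^*$, this follows from $\Delta(F)<\Delta(F^*)$. Otherwise $\sigma=\sigma_p$ for some $p<p^*$. Uniqueness forces $\eta<0$ on $[0,p^*)$, so Step 2 gives $\sigma(K-1)>\Delta(F_p)\ge\Delta(F)$.

Hence $b(K)<0$. If $\bar b>0$, then (i) holds. If $\bar b\le0$, then
$$\bar J_1\le P(F)-\sigma<\frac{\Psi(F)}{K-1}<J_1^*,$$
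and (ii) holds.

*Step 4: the case $F\ge F^*$.* Step 2 gives $\sigma\ge\sigma^*$, and (2) gives $D<D^*$. Using Step 1 and $\Delta'\le(K-1)P'$,
$$\bar b>(K-1)\big(P(F)-P(F^*)\big)\ge\Delta(F)-\Delta(F^*)\ge b(K).\tag{7}$$
The second term is non-negative, so (i) holds.

It remains to show that $F<1.2F^*$. Put
$$\Gamma(x,u)=KP(x)-P(ux)+\sigma^*(u-1)-(K-1)P(F^*).$$
The first inequality in (7) implies $\Gamma(F,u)<0$ for some $u$. Since $\Gamma$ is nondecreasing in $x$, it suffices to prove $\Gamma(x,\cdot)>0$ at $x=1.2F^*$.

At this point, $\Gamma(x,1)-\Gamma(x,K)=\Delta(x)-\Delta(F^*)>0$. Jensen's inequality gives $\Delta(t)\ge q(K-1)te^{-(K+1)t/2}$. Hence
$$\Gamma(x,K)=K\int_{F^*}^x\Delta\ \ge\ \tfrac{11}{72}\,e^{-0.175}K(K-1)qx^2e^{-x}\ >\ \tfrac18(K-1)^2qx^2e^{-x}.$$
Finally, $\partial_u^2\Gamma\le qx^2e^{-x}$. So $\Gamma(x,\cdot)$ lies at most $\frac18(K-1)^2qx^2e^{-x}$ below its chord, and is positive. ∎

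## Appendix C: Proof of Proposition 1

Let $n_1\ge1/2$ and $\gamma\ge K$, and let $\mu$ be any moderate profile with $\bar b>\max\{0,b(K)\}$. We first collect some facts.

The equation $b=\bar b$ has roots $1<v\le v'<K$. The maximizer $u_h$ of $b$ lies in $[v,v']$, and so does $k$, by Jensen's inequality. Since $b'(1)>0$, we can write $\sigma=(1-\beta)a$ with $0<\beta<1$. By (3), $b\le\beta D_0$.

Put $\kappa=2K/(K+1)$. Since $KF\le1/2$,
$$e^{(K-1)F}\le\frac1{1-(K-1)F}\le\kappa\le\frac K\kappa .\tag{8}$$
Consequently
$$J_2'(u)\ge\kappa a-\sigma>0\quad\text{on }[1,K].\tag{9}$$
In particular $D\ge D_0-\bar b>0$. The function $X$ is increasing and concave, and $X(K)<\gamma X(1)$.

The proposition follows from Lemma 5 and the three claims below. Indeed, $\mu_1$ is not a best response, because $\bar b>0$.

**Claim 1.** *If $\mu$ is a GNE, then $A>0$.*

Suppose first that $J_1\le\bar J$ on the support of $\mu_1$. Let $u_0$ be the least action with $J_2(u_0)\ge\bar J$. Then
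$$A=2E\big[(J-\bar J)(GX-\gamma X(u_0))\big].$$
The integrand is non-negative for both types. It is positive for a positive mass of type 1, since $\bar J_1<\bar J$.

Otherwise, some $u^\circ$ in the support of $\mu_1$ has $J_1(u^\circ)>\bar J$. Then $u^\circ\in(v,v')$, and it minimizes $L_{1,m}$ for some $m\le\bar J$. Suppose that $A\le0$, so that $\Theta=Ah+Bu$ is concave. If $b'(u^\circ)=0$, then
$$L_{1,m}''(u^\circ)=2(J_1(u^\circ)-m)b''(u^\circ)+\Theta''(u^\circ)<0,$$
which is impossible.

If $b'(u^\circ)\ne0$, there is a second point $\hat u\in(v,v')$ with $b(\hat u)=b(u^\circ)$. The difference $\hat u-u^\circ$ has the sign of $b'(u^\circ)$. The first order condition gives $\Theta'(u^\circ)$ the opposite sign. By concavity $\Theta(\hat u)<\Theta(u^\circ)$, so $L_{1,m}(\hat u)<L_{1,m}(u^\circ)$. This is again impossible.

**Claim 2.** *If $\mu$ is a GNE, then $\mu_2=\delta_1$.*

Suppose that the largest point $U$ of the support of $\mu_2$ exceeds $1$. By (9), $\mu_2$ is not a best response, and $W=J_2(U)-\bar J>0$. Lemma 5 gives $L_{2,m}'(U)\le0$ for some $m\le\bar J$. With Claim 1, this yields
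$$WJ_2'(U)<-B/2=sE\big[(J-\bar J)(u-1)\big].$$

On the support of $\mu_2$ we have $J_2-\bar J\le W$. For type 1, put $d=\bar J-J_1(1)>0$. Then
$$J_1-\bar J=b-d\le\beta(D_0-d)\le\beta W.$$
Since $n_2\le1/2$, we also have $n_2(E_2u-1)/\bar u\le(K-1)/(K+1)=\kappa-1$. Hence $J_2'(U)<\sigma(\kappa-1+\beta)$. Together with (9), this gives
$$\kappa<(1-\beta)(\kappa+\beta),$$
which is false because $\kappa\ge1$.

**Claim 3.** *Let $\mu_2=\delta_1$, $m\le\bar J$, $A'\ge A$ and $A'>0$. Then $\mu_1$ is not supported on the minimizers of $L=(J_1-m)^2+A'h+Bu$.*

Suppose that it is. Then $E_1L\le L(v)$. Since $J_1(v)=\bar J_1$, this reads
$$\mathrm{Var}_1(b)+A'\big(E_1h-h(v)\big)+B(k-v)\le0.\tag{10}$$

*Case $k>v$.* Here $E_1h\ge h(k)>h(v)$, so $B<0$. By (4),
$$0<|B|<2sn_1\mathrm{Cov}_1(b,u),\qquad A'>2n_1\mathrm{Cov}_1(b,X).$$
Let $\ell$ be the affine function that agrees with $X$ at $v$ and $v'$. By concavity, $(b-\bar b)(X-\ell)\ge0$ on $[1,K]$. Thus $\mathrm{Cov}_1(b,X)\ge\ell'\,\mathrm{Cov}_1(b,u)$.

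Put $y=u_hF\le0.35$, so that $\sigma=qFe^{-y}$. Since $b(v)=b(v')$, the average of $\zeta=e^{-uF}$ over $[v,v']$ is $e^{-y}$. The derivative $X'=q\zeta(1+\ln\zeta)$ is convex in $\zeta$. Jensen's inequality therefore gives $\ell'\ge\sigma(1-y)/F$. Hence
$$A'>|B|\,\bar u\,(1-y)/F.$$
By Lemma 2, inequality (10) now forces
$$(1-y)(1+MF)<1.\tag{11}$$

On the other hand, $b''\ge-qF^2$ and $E_1b=b(v)$. Taylor's formula at $v$ gives
$$\frac{F\,E_1(u-v)^2}{2(k-v)}\ge\frac{b'(v)}{qF}=e^{-vF}-e^{-y}.$$
Since $M=2v+E_1(u-v)^2/(k-v)$, we obtain
$$MF/2\ge vF+e^{-vF}-e^{-y}\ge1-e^{-y}\ge y-y^2/2 .$$
Therefore $(1-y)(1+MF)\ge1+y(1-3y+y^2)>1$, contradicting (11).

*Case $k=v$.* Now $b(k)=\bar b$, and strict concavity gives $\mu_1=\delta_k$. We have $1<k\le u_h$, so $b'(k)\ge0$ and $L'(k)=0$. Using $m-J_1(k)\le n_2D$ and (4), we get
$$b'(k)\ge n_1\big[(\gamma X(1)-X(k))\,h'(k)+s(k-1)\big].$$
No player's action exceeds $k$, so Lemma 1 gives $h'(k)\ge h(k)/k\ge F/\bar u$. Also,
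$$F(\gamma X(1)-X(k))\ge(K-k)a\ge(K-k)\sigma .$$
Since $n_1\ge1/2$, it follows that
$$b'(k)\ge\frac{\sigma n_1(K-1)}{\bar u}\ge\frac{\sigma n_1(K-1)}{1+n_1(K-1)}\ge\sigma(\kappa-1).$$
But (8) gives $b'(k)=\sigma(e^{(u_h-k)F}-1)<\sigma(\kappa-1)$, a contradiction. ∎

## Appendix D: Proof of Proposition 2

(a) At $\mu^*$ the covariances in (4) vanish, so $A,B>0$ and $\psi_1(K)>\psi_1(1)$. Hence, near $p^*$,
$$dV(\mu^p)/dp=n_1\big(\psi_1(K)-\psi_1(1)\big)>0.$$
For $p$ slightly below $p^*$, the number $\lambda=-\eta(p)/(\psi_1(K)-\psi_1(1))$ is positive and small. Then $J_1+\lambda\psi_1$ is strictly concave and takes equal values at $1$ and $K$, so these are its minimizers. Type 2 still strictly prefers $1$. By Lemma 5, $\mu^p$ is a GNE for $C=V(\mu^p)$.

(b) Fix $\mu_2=\delta_1$. In the manner of Arrow and Debreu [14], we add a fictitious player, who chooses $t\in[0,2]$ to maximize $t(V-C)$. Type 1 chooses a measure supported on the minimizers of
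$$\Phi_t=\begin{cases}(1-t)J_1+t\psi_1,&0\le t\le1,\\ (2-t)\psi_1+(t-1)h,&1\le t\le2.\end{cases}$$
Both $V$ and $\Phi_t\in C[1,K]$ depend continuously on $(\mu_1,t)$, with the weak topology on measures. The joint response correspondence therefore has a closed graph and nonempty convex values. On a compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point [15].

At a fixed point, $V<C$ would give $t=0$ and a second Nash equilibrium. Similarly, $V>C$ would give $t=2$ and $\mu=\mu^0$, whose variance is below $C$. Hence $V=C$, $\mu_1\ne\delta_1$ and $t<2$. If $t<1$, Lemma 5 shows that $\mu$ is a GNE.

Suppose that $1\le t<2$. Then $\mu_1$ is supported on the minimizers of $L=(J_1-\bar J)^2+A'h+Bu$ for some $A'\ge A$. By Lemma 4, $\mu$ is moderate.

We first show that $A>0$. By (3), $D=D_0-\bar b>0$ and $b-\bar b<D$. Let $Y=X(K)-E_1X$, which lies in $[0,(K-1)X(1)]$. Then
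$$\mathrm{Cov}_1(b,X)=-E_1\big[(b-\bar b)(X(K)-X)\big]\ge-DY,$$
$$\gamma X(1)-E_1X>(\gamma-K)X(1)+Y\ge\frac{\gamma-1}{K-1}\,Y\ge\frac Y{n_2}.$$
So $A>0$ by (4). Claim 3 of Appendix C now excludes case (i) of Lemma 4, and thus $\bar b\le0$.

The concave function $b-\bar b$ is then non-negative at $1$, so it can change sign only from positive to negative. Hence $\mathrm{Cov}_1(b,u)\le0$ and $B>0$. Let $U>1$ be the largest point of the support of $\mu_1$. Strict concavity and $\bar b\le0$ give $b(U)\le\bar b$ and $b'(U)<0$. Therefore $J_1(U)<\bar J$ and $L'(U)>0$, which contradicts minimality. This proves existence.

Finally, every GNE has $\bar b\le0$ and $\bar J_2\ge J_2(1)$. So $D\ge D_0$, and (2) gives the bound on $P(F)$. ∎

## Appendix E: Proof of Theorem 2

*Step 1: the choice of $r$.* Let $\Pi(y)=1-e^{-y}$. For $k>1$ and $R(n_1k^2+n_2)>1$, the final size equation
$$Z=R\big(n_1k\,\Pi(kZ)+n_2\Pi(Z)\big)$$
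has a unique positive root $Z(k,R)$. By strict concavity the root is simple, so $Z$ is analytic. It increases strictly with $R$ and tends to infinity with $k$. Put
$$\Lambda(k,R)=\gamma\Pi(Z)-\Pi(kZ).$$

The ratio $\Pi(kz)/\Pi(z)$ decreases strictly from $k$ to $1$ as $z$ runs over $(0,\infty)$. So for $k_2\in(\gamma,K)$ there is a unique $R$ with $\Lambda(k_2,R)=0$, and $\Lambda(k_2,\cdot)$ changes sign there. As $k_2\downarrow\gamma$, the corresponding $Z$ tends to $0$, and $R\to1/(n_1\gamma^2+n_2)<1$. Fix $k_2$ such that $R<1$.

The analytic function $\Lambda(\cdot,R)$ tends to $\gamma-1\neq0$ at infinity. It is therefore nonzero at some $k_1\in(1,k_2)$ in its domain. After a small change of $R$, we have $R<1$ and
$$\Lambda(k_1,R)\,\Lambda(k_2,R)<0.$$
Set $r=\alpha R$. The constants below do not depend on $s$, $T$ or $k$.

*Step 2: the profiles $(\delta_k,\delta_1)$ with $k\in[k_1,k_2]$.* The function $f(x)=rg(x)-\alpha x$ is concave, satisfies $f(0)\ge rI_0$, and has a unique positive zero $x_\infty$. As $s\to0$, we have $x_\infty\to Z(k,R)$, and $f'(x_\infty)$ tends to a negative limit, both uniformly in $k$.

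For fixed $s$, the bound $f(x)\ge f(0)(1-x/x_\infty)$ on $[0,x_\infty]$ shows that $x(t)\to x_\infty$ uniformly in $k$. Moreover, $\int_0^Tw=\xi(T)$, where $\dot\xi=f'(x(t))\xi+r$ and $\xi(0)=0$. The coefficient of this equation eventually stays below a fixed negative constant.

Consequently, for small $s$ and $T\ge T_0(s)$, these profiles have the following properties:

- $h'$ and $h''$ are bounded on $[1,K]$ by a constant.
- $P(F)$, $J_j$ and $J_j'$ are at least a constant $c>0$.
- The gap $D(k)$ has opposite signs at $k_1$ and $k_2$, and $|D(k_1)|\ge c$.

*Step 3: the Nash equilibrium.* Since $P(x)\le I_0+x$, we have $F_0\le Rs^2/(1-R)$. Thus
$$\eta(0)\le(K-1)(F_0-s)<0.$$
Every profile has $F\le RK$, and hence $\Delta(F)\ge q(K-1)Fe^{-RK^2}$. So $K$ can be a best response only when $F=O(s)$.

If all non-vulnerable players choose $K$, then $F$ is bounded below, by Step 2 and monotonicity. No such profile is an equilibrium, and $\eta(1)>0$. The equilibria thus correspond to the zeros of $\eta$ in $(0,1)$. Each has $F=O(s)$ and is moderate, so by Lemma 3 there is exactly one. This proves (a), and shows that $D^*=O(s)$.

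*Step 4: the GNE.* Let $C\in(0,V^*)$ and $d=\sqrt{C/(n_1n_2)}=O(s)$. Let $k$ be the first point of $[k_1,k_2]$ with $|D(k)|=d$. At $(\delta_k,\delta_1)$ we have $V=C$ and $dV/dk\le0$. Since $dF/dk=n_1h'(k)$ and $d\sigma/dk=sn_1$, the chain rule gives $dV/dk=n_1\psi_1'(k)$.

Put $\Theta=Ah+Bu$ and
$$m=J_1(k)+\frac{\Theta'(k)}{2J_1'(k)}.$$
Then $\psi_1'(k)=2(m-\bar J)J_1'(k)$, so $m\le\bar J$. By (4), $A$ and $B$ are $O(s)$. Hence $N=2(J_1(k)-m)J_1+\Theta$ satisfies $N'(k)=0$ and $N''=O(s)$. Therefore
$$L_{1,m}(u)-L_{1,m}(k)=\big(J_1(u)-J_1(k)\big)^2+N(u)-N(k)\ge\big(c^2-O(s)\big)(u-k)^2 .$$
So $k$ is the unique minimizer of $L_{1,m}$. Type 2 plays a best response, since $J_2'>0$. By Lemma 5 the profile is a GNE, and Step 2 gives (b). ∎

## Appendix F: Proof of Proposition 3

Let $x_0(t)$ be the solution of (1) for $\mu^0$. Every profile has $x\ge x_0$ and $g(x)\ge\bar uP(x)$. Hence
$$F=\int_0^Tre^{-\alpha(T-t)}g(x(t))\,dt\ \ge\ \bar uF_0.\tag{12}$$

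(a) Step 1 of Appendix B applies with $p^*=0$. With (3), it gives $D\ge D_0-a(k-1)$. By (12) and the concavity of $P$,
$$(\gamma-1)\big(P(F)-P(F_0)\big)\ge(\gamma-1)\,a\Big(1-\frac1{\bar u}\Big)\ge\frac{(\gamma-1)n_1}{1+n_1(k-1)}\,a(k-1)\ge a(k-1).$$
Thus $D\ge(\gamma-1)P(F_0)$, and (2) gives $V\ge V(\mu^0)$.

(b) Fix $\alpha$ and $T$. Take $I_0=1/2$ and $s=r^2$, with $r$ small. Put $\varepsilon=r(1-e^{-\alpha T})/(2\alpha)$. Uniformly over profiles and actions,
$$F=\varepsilon\bar u+O(r^2),\qquad h'=\varepsilon+O(r^2),\qquad J_j'=G_jq\varepsilon\bar u+O(r^2)>0.$$
Hence $\mu^0$ is the unique Nash equilibrium. By (12), at any other profile each player's cost exceeds her Nash cost by at least $(\bar u-1)(qe^{-F}F_0-s)>0$.

At the profile $(\delta_k,\delta_1)$,
$$D=\tfrac12(\gamma-1)+q\varepsilon(\gamma-k)\big(1+n_1(k-1)\big)+O(r^2).$$
Since $n_1(\gamma-K)<1$, this positive quantity is smaller at $k=K$ than at $k=1$. So $C=V(\delta_K,\delta_1)$ is below $V(\mu^0)$. At $(\delta_K,\delta_1)$, formula (4) gives, for all $u$,
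$$\psi_1'(u)=2n_2Dq\varepsilon\big(n_1(\gamma-K)-\bar u\big)+O(r^2)<0 .$$
Thus $K$ is the unique minimizer of $\psi_1$. By Lemma 5, $(\delta_K,\delta_1)$ is a GNE for the bound $C$. ∎

## References

1. Kordonis I, Lagos A-R, Papavassilopoulos GP. Nash social distancing games with equity constraints: how inequality aversion affects the spread of epidemics. arXiv:2009.00146, 2020.
2. Reluga TC. Game theory of social distancing in response to an epidemic. *PLoS Computational Biology* 2010; 6(5).
3. Kordonis I, Lagos A-R, Papavassilopoulos GP. Dynamic games of social distancing during an epidemic: analysis of asymmetric solutions. arXiv:2105.12431, 2021.
4. Schnyder SK, Molina JJ, Yamamoto R, Turner MS. Understanding Nash epidemics. *Proceedings of the National Academy of Sciences* 2025; 122.
5. Olson CD, Reluga TC. Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107, 2026.
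6. Alfaro L, Faia E, Lamersdorf N, Saidi F. Social interactions in pandemics: fear, altruism, and reciprocity. NBER Working Paper 27134, 2020.
7. Toxvaerd F. Contacts, altruism and competing externalities. CEPR Discussion Paper 15903, 2021.
8. Fehr E, Schmidt KM. A theory of fairness, competition, and cooperation. *Quarterly Journal of Economics* 1999; 114(3): 817–868.
9. Parfit D. Equality and priority. *Ratio* 1997; 10(3): 202–221.
10. Rosen JB. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 1965; 33(3): 520–534.
11. Jordan P, Kamgarpour M. Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032, 2025.
12. Hall S, Nax HH, Bolognani S. Fair selection of generalized Nash equilibria: a comparability perspective. arXiv:2611.09060, 2026.
13. Kermack WO, McKendrick AG. A contribution to the mathematical theory of epidemics. *Proceedings of the Royal Society of London A* 1927; 115(772): 700–721.
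14. Arrow KJ, Debreu G. Existence of an equilibrium for a competitive economy. *Econometrica* 1954; 22(3): 265–290.
15. Glicksberg IL. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 1952; 3(1): 170–174.
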